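# A Short Proof of the Message Set Bound for Signal Learning with Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents without memory can store information in the messages they exchange. Kasai, Kobayashi, and Shinohara stated that such agents act optimally in a deterministic Dec-POMDP-Com if each has $k$ messages, where $k$ is the largest number of states sharing one observation. We give a short, self-contained proof for two or more agents and an infinite horizon, provided that the null message is not counted among the $k$. The proof uses one edge coloring per agent and two explicit rules. These qualifications cannot be removed, because the theorem is false as printed. Two agents may need $k+1$ messages in total, and for finite horizons no bound depending only on $k$ exists. We also give three conditions under which $k$ messages in total are enough.

## 1 Introduction

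In *Signal Learning with Messages* (SLM), an agent chooses its action and its outgoing message from its latest observation and the latest messages it has received. A basic question is how many messages make up for the missing history.

Kasai, Kobayashi, and Shinohara [1] studied this question in the deterministic case of the Dec-POMDP-Com model of Goldman and Zilberstein [2]. Their main result [1, Theorem 2] says that SLM attains the optimal history-dependent value if every message set has at least $k$ elements. Their idea, which we keep, is to let a message single out the current state among those with the same observation. Their argument treats two agents, and asserts that a suitable sending rule exists without constructing one. We know of no other proof.

Colorings have a long history in related problems. Witsenhausen [3] used them as messages to a receiver with side information, and Bennett et al. [4] used edge colors to identify an edge from either endpoint. Li et al. [5] recently used colorings to bound from below the memory needed for imitation. Our tool is Kőnig's edge coloring theorem [6], whose classical proof we include. What we add is its application to SLM and the counterexamples.

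We do not prove the literal statement of [1, Theorem 2], since it is false. We prove it for an infinite horizon, with $k$ counting the non-null messages. Both ways of counting appear in [1]: its Definition 1 includes the null message in the message set, while its Section 4 writes $|\boldsymbol M|=0$ for the absence of communication.

Sections 2 and 3 fix the model and the policies. Section 4 contains the proof, its variants, and the counterexamples. Section 5 compares the proof with the earlier argument, and Section 6 concludes.

## 2 Dec-POMDP-Com

**Definition 1 (Deterministic Dec-POMDP-Com).** *The model consists of*

- *agents $1,\dots,n$ and a finite state set $S$ with initial state $s_0$;*
- *for each agent $i$, finite sets $\Omega_i$, $A_i$, $M_i$ of observations, actions, and messages, with products $\boldsymbol\Omega$, $\boldsymbol A$, $\boldsymbol M$, where each $M_i$ contains the null message $\epsilon$;*
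- *a transition mapping $f^{trn}:S\times\boldsymbol A\to S$ and observation mappings $f_i:S\to\Omega_i$;*
- *a reward function $R:S\times\boldsymbol A\to\mathbb R$ and a cost function that is constant on $\boldsymbol M$;*
- *a horizon $T\le\infty$ and a discount factor $\gamma\in[0,1)$.*

We omit the next state from the arguments of $R$, since the other two determine it. The constant cost shifts all values equally, so we omit it as well.

**Definition 2 (Value of a Joint Policy).** *A joint policy $\boldsymbol\delta$ producing the run $s_0,\boldsymbol a_0,s_1,\boldsymbol a_1,\dots$ has value*

$$V^T_{\boldsymbol\delta}(s_0):=\sum_{t=0}^T\gamma^tR(s_t,\boldsymbol a_t).$$

We write $\boldsymbol D$ for the set of joint policies in which each agent's actions and messages are functions of its whole history of observations and received messages.

A *fiber* of a mapping is the preimage of one point. The bound in [1, Theorem 2] is the size of the largest observation fiber,

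$$k:=\max_i\max_{o\in\Omega_i}|f_i^{-1}(o)|.$$

## 3 Signal Learning with Messages

For a joint message $\boldsymbol m$, let $\boldsymbol m_{-i}\in\boldsymbol M_i^{recv}:=\prod_{j\ne i}M_j$ be the part that agent $i$ receives.

**Definition 3 (Local Policy on SLM).** *A local policy of agent $i$ is a pair of mappings*

$$\delta_i^A:\Omega_i\times\boldsymbol M_i^{recv}\to A_i,\qquad \delta_i^M:\Omega_i\times\boldsymbol M_i^{recv}\to M_i.$$

The resulting joint policies form a set $\boldsymbol D^{SLM}\subseteq\boldsymbol D$. A run starts from $s_0$ and an arbitrary fixed joint message $\boldsymbol m_0$. Following [1, Algorithm 1], it proceeds by

$$a_{i,t}=\delta_i^A(f_i(s_t),\boldsymbol m_{-i,t}),\qquad s_{t+1}=f^{trn}(s_t,\boldsymbol a_t),\qquad m_{i,t+1}=\delta_i^M(f_i(s_{t+1}),\boldsymbol m_{-i,t}).\tag{1}$$

Each received message is therefore read twice: with the current observation when acting, and with the next observation when sending.

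We say that *SLM is optimal* if

$$\max_{\boldsymbol\delta\in\boldsymbol D^{SLM}}V^T_{\boldsymbol\delta}(s_0)=\max_{\boldsymbol\delta\in\boldsymbol D}V^T_{\boldsymbol\delta}(s_0).$$

## 4 Theoretical Analysis

We first obtain labels that serve both readings of a message.

**Lemma 1 (Kőnig [6]).** *Let $g$ and $h$ be mappings on a finite set $X$ whose fibers have at most $q$ elements. Then $X$ can be colored with $q$ colors so that no fiber of $g$ or $h$ repeats a color.*

*Proof:* Regard each $x\in X$ as an edge between a left vertex $g(x)$ and a right vertex $h(x)$, and color the edges one at a time. When $x$ is reached, some color $\alpha$ is unused at $g(x)$ and some color $\beta$ is unused at $h(x)$. If $\alpha$ is used at $h(x)$, exchange $\alpha$ and $\beta$ along the maximal path from $h(x)$ colored $\alpha,\beta,\alpha,\dots$. This path enters left vertices only by edges of color $\alpha$, so it avoids $g(x)$. Now $\alpha$ is unused at both ends of $x$, and we assign it to $x$. ■

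**Theorem 1.** *In a deterministic Dec-POMDP-Com with $n\ge2$ and $T=\infty$, SLM is optimal if every agent $i$ satisfies*

$$|M_i\setminus\{\epsilon\}|\ge k.$$

*Proof:* *The run.* Let $W(s)$ be the supremum of the discounted reward over all sequences of joint actions from $s$. Splitting off the first action gives Bellman's equation

$$W(s)=\max_{\boldsymbol a}\bigl[R(s,\boldsymbol a)+\gamma W(f^{trn}(s,\boldsymbol a))\bigr].$$

Let $\pi(s)$ attain this maximum, and put $F(s):=f^{trn}(s,\pi(s))$. As $W$ is bounded and $\gamma<1$, iterating the equation shows that following $\pi$ earns $W(s_0)$, which no joint policy exceeds. It suffices to reproduce $\pi$ on $X:=\{s_0,F(s_0),F^2(s_0),\dots\}$.

*The labels.* Since $F(X)\supseteq X\setminus\{s_0\}$, deleting at most one state from $X$ makes $F$ injective. Hence the fibers of $f_i$ and $f_i\circ F$ on $X$ have at most $k+1$ elements. Taking agent indices modulo $n$, Lemma 1 gives $c_i:X\to M_{i-1}$ that is injective on each of these fibers. Permute the colors so that $c_i(s_0)$ is the initial message of agent $i-1$.

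*The policy.* Agent $i$ listens only to agent $i-1$. For $s\in X$, set

$$\delta_i^A\bigl(f_i(s),c_i(s)\bigr):=\pi_i(s),\qquad \delta_i^M\bigl(f_i(F(s)),c_i(s)\bigr):=c_{i+1}(F(s)),\tag{2}$$

and fill the other entries arbitrarily. Both rules are well defined, because each pair of arguments determines $s$. Suppose the state is $s$ and every agent $i$ has received $c_i(s)$, as holds initially. By (1) and (2), the agents perform $\pi(s)$, the state becomes $F(s)$, and every agent $i$ receives $c_i(F(s))$. By induction, the agents follow $\pi$ forever. ■

In several cases the same construction works with the null message counted among the $k$.

**Corollary 1.** *Let $n\ge2$ and $|M_i|\ge k$ for every $i$. Then SLM is optimal under each of the following conditions.*

*(a) $T=\infty$, and messages are chosen together with actions, so that $f_i(s_t)$ replaces $f_i(s_{t+1})$ in (1).*

*(b) $T<\infty$, and some optimal run has distinct states $s_0,\dots,s_T$. This holds, for example, if the state records the time.*

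*(c) $T=\infty$ and $k^{n-1}>2n(k-1)$.*

The timing in (a) is suggested by the informal description in [1, Section 2]. The inequality in (c) holds for all $n\ge3$ except $(n,k)=(3,2),(3,3),(3,4),(4,2)$.

*Proof:* (a) Lemma 1 is not needed. Let $c_i$ number the states within each fiber of $f_i$, and replace $f_i(F(s))$ by $f_i(s)$ in (2).

(b) Take $X=\{s_0,\dots,s_T\}$, and read $\pi$ and $F$ off the run, except that $F(s_T):=s_0$. This last choice affects no action up to time $T$. Now $F$ is a bijection, so $k$ colors suffice.

(c) Restrict each $M_i$ to $k$ messages, including the initial one. If $F$ is injective on $X$, then $k$ colors suffice. Otherwise $F(u)=F(v)$ for some $u\ne v$, and $F$ is injective on $X\setminus\{v\}$. Construct the labels $c_i$ on this set with $k$ colors. They define a joint message $\boldsymbol m(s)$ for each $s\ne v$.

We choose $\boldsymbol m(v)$ so that, for every $i$, we have $\boldsymbol m(v)_{-i}\ne\boldsymbol m(s)_{-i}$ for

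- the at most $k-1$ states $s\ne v$ with $f_i(s)=f_i(v)$, and
- the at most $k-1$ states $s\ne u,v$ with $f_i(F(s))=f_i(F(v))$.

Each of these at most $2n(k-1)$ conditions excludes $k$ of the $k^n$ joint messages, so a choice remains. Rename the messages so that $\boldsymbol m(s_0)=\boldsymbol m_0$. Then use (2) with $\boldsymbol m(s)_{-i}$ in place of $c_i(s)$ and $\boldsymbol m(F(s))_i$ in place of $c_{i+1}(F(s))$. Only $u$ and $v$ can give the same arguments, and only in the sending rule, where their outputs agree. ■

The next two facts refute the literal statement of [1, Theorem 2]. The first also shows that Theorem 1 is tight.

**Fact 1.** *For every $k\ge2$, there is a deterministic Dec-POMDP-Com with $n=2$, $T=\infty$, and largest observation fiber of size $k$, in which SLM is optimal only if $|M_1|,|M_2|\ge k+1$.*

*Proof:* Let $S=\{s_0,u,v,1,\dots,k\}$. Whatever the actions, the state moves along

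$$s_0\to u\to1\to2\to\dots\to k\to v\to1.$$

Both agents observe $o$ at $1,\dots,k$, a second symbol at $u$ and $v$, and a third at $s_0$. Let $A_1=A_2=S$ and $\gamma=1/2$. The reward is $1$ if both agents name the current state, and $0$ otherwise. Agents with histories can count steps and are always right, so an optimal SLM policy must always be right too.

For such a policy, let $\mu(s)\in M_2$ be the message on which agent 1 acts at its first visit to $s$, and put

$$\varphi(m):=\delta_2^A\bigl(o,\delta_1^M(o,m)\bigr).$$

If the successor of $s$ has observation $o$, then agent 2 names $\varphi(\mu(s))$ there. Hence

$$\varphi(\mu(u))=\varphi(\mu(v))=1,\qquad \varphi(\mu(j))=j+1\quad(1\le j<k).$$

Moreover $\mu(u)\ne\mu(v)$, since agent 1 acts differently at $u$ and $v$ on the same observation. Thus $\mu(u),\mu(v),\mu(1),\dots,\mu(k-1)$ are $k+1$ distinct elements of $M_2$. The bound for $M_1$ follows by symmetry. ■

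The one-agent version of this example shows that $n\ge2$ is needed. A lone agent receives nothing, so it acts identically at $u$ and $v$.

**Fact 2.** *For every $n\ge2$ and every finite $T$, there is a deterministic Dec-POMDP-Com with $k=1$ in which SLM is optimal only if $\prod_i|M_i|\ge T+1$.*

*Proof:* There are two states, $s_0$ and an absorbing state without reward, and every agent observes the state. Only the action of agent 1 matters. At $s_0$ it may *wait*, which earns $1$ and stays at $s_0$, or *stop*, which earns $3/2$ and enters the absorbing state. Let $\gamma=1/2$. Stopping at time $t$ has value $2-2^{-t-1}$, and never stopping has value $2-2^{-T}$. So an optimal policy stops exactly at time $T$.

Up to that time the observations are constant, so $\boldsymbol m_{t+1}$ is a fixed function of $\boldsymbol m_t$ for $t<T$. If $\boldsymbol m_p=\boldsymbol m_q$ with $p<q\le T$, then $\boldsymbol m_{T-(q-p)}=\boldsymbol m_T$, and agent 1 stops too early. Hence $\boldsymbol m_0,\dots,\boldsymbol m_T$ are distinct. ■

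## 5 Discussion

The argument in [1] chooses a decoder that recovers the state from an observation and a message, and then infers that a matching sending rule exists. Under (1), however, the sender has already lost the observation that this decoder needs. Fact 1 shows that the inference can fail for every choice of decoder. Our proof chooses labels for both observations at once. The policy can then be written down directly, and the ring of agents handles every $n\ge2$ without a separate case.

The coloring is forced by the problem. Suppose two agents share an observation mapping $f$ and must name the current state, and define $\mu$ as in Fact 1. The same reasoning shows that $\mu$ separates any two states in a fiber of $f$, and any two states with different successors in a fiber of $f\circ F$. Every optimal policy thus contains a coloring as in Lemma 1, apart from the one pair of states at which the run merges.

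Finally, the bound in [1] presupposes that observations are functions of the state, as in our Definition 1. Lemma 1 of [1] derives this from determinism, but a deterministic observation may also reveal the last action. Theorem 1 extends to observations that depend on the whole transition, if $k$ denotes the largest number of states compatible with one observation of one agent. For agent $i$, replace $X$ by the set of pairs $(s_t,o_{i,t})$ on the run of $\pi$, and $f_i$ by the second coordinate. This set is again the orbit of a mapping, so the fiber bounds are unchanged. The rules (2) still make sense, because $s_t$ determines the next pair of every agent.

## 6 Conclusions and Future Work

One edge coloring per agent proves the bound of Kasai, Kobayashi, and Shinohara for an infinite horizon, with the null message not counted. For two agents and $k\ge2$, the resulting total of $k+1$ messages is best possible. For finite horizons, an additional hypothesis is unavoidable. We have not settled here whether $k$ messages in total suffice for the four pairs $(n,k)$ listed after Corollary 1.
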